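# RANK-BASED UNIFORM CONFIDENCE BANDS FOR A CONDITIONAL QUANTILE: THE OPTIMAL WIDTH GIVEN A WINDOW OF SMOOTH LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional quantiles commute with increasing transformations of the response. We find, up to constants, the smallest width of an honest uniform confidence band with the same property, when the quantile curves are $s$-Hölder, $s\ge2$, at all levels within $\delta$ of the target level. The covariate is scalar. The design and conditional densities are Lipschitz and bounded below, the latter along the target curve, and all bounds are known. For $s>2$, Stone's rate $(\log n/n)^{s/(2s+1)}$ is attainable if and only if $\delta$ is at least of the order of the optimal bandwidth. Below this threshold there are two further regimes if $s\le4$. If $s>4$ there are five, including a plateau at $(\log n/n)^{3/7}$. In every regime the lower bound is attained by a conservative test-inversion band, which keeps its coverage when the assumptions hold only after an unknown increasing transformation.

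**Mathematics Subject Classification.** 62G08, 62G15, 62C20.

*Keywords and phrases.* Uniform confidence bands, conditional quantiles, ranks, minimax lower bounds.

## 1. INTRODUCTION

Let $Q(\alpha|x)$ be the conditional $\alpha$-quantile of a real response $Y$ given $X=x$. For every increasing bijection $g$ of $\mathbb R$,

$$Q_{g(Y)}(\alpha|x)=g\big(Q_Y(\alpha|x)\big).\tag{1.1}$$

A procedure that obeys the same rule is called *equivariant*. It compares the responses only through their ranks, so its conclusions do not depend on the scale on which $Y$ was recorded.

Sabbah [15] lists (1.1) among the reasons to study conditional quantiles. That paper improves the uniform confidence bands of Härdle and Song [11] by replacing their local constant estimator with a local polynomial one, using the Bahadur representation of Guerre and Sabbah [10]. This exploits smoothness of order $s>2$ and, up to undersmoothing, gives the rate of Stone [16]. However, the local constant estimator is equivariant and the local polynomial estimator is not. The improvement also requires the quantile curve to be smooth on the recorded scale. We ask how far these two restrictions can be removed.

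The answer depends on a feature of the assumptions of [15]: they concern an interval of quantile levels, although the band is for a single level. We therefore suppose that $x\mapsto Q(u|x)$ is $s$-Hölder for $|u-\alpha|\le\delta$, and we let $\delta$ depend on the sample size. As in [15], the conditional density is only Lipschitz. For unrestricted bands, $\delta$ has no effect on the optimal rate. For equivariant bands, we show that it determines the rate.

The first result is an equivariant band that uses the neighbouring curves. One might expect equivariance to limit the usable smoothness to two derivatives, since a transformation with a positive Lipschitz derivative keeps the conditional density locally Lipschitz but can destroy all higher derivatives of the quantile curves. This expectation is correct at $\delta=0$. It fails once the window is wide enough, because a single transformation must then make many curves smooth at once. The second result is a matching lower bound for every $\delta$.

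Several earlier lines of work are close to this one. Equivariant estimators can be obtained by smoothing the indicators $\mathbb I(Y_i\le y)$ and inverting, as the local constant estimator of [11] does. Their bias bounds rest on the smoothness of $x\mapsto F(y|x)$, which need not exceed two here, even when $Y=X+e$ with $e$ independent of $X$. Dümbgen and Lüthi [8] give equivariant bands for isotonic quantile curves, a class that is itself invariant under (1.1). Horowitz [12], Ye and Duan [17], Chiappori, Komunjer and Kristensen [5] and Colling and Van Keilegom [6] estimate an unknown transformation that makes the errors additive and independent. Bickel and Ritov [2] study the information in ranks when the transformed model is parametric. Mu and He [14] estimate a power transformation that makes a quantile linear. We assume no independent error and no parametric form, and our model does not identify the transformation. We know of no earlier determination of the rate as a function of the window of levels.

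The setting is as follows. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, with $X\in[0,1]$. Fix $\alpha\in(0,1)$ and $s\ge2$, and let $0\le\delta\le\delta_0=\min(\alpha,1-\alpha)/2$. The class $\mathcal P(\delta,B)$ consists of the laws satisfying Assumptions A.1–A.3 of the Appendix. These are the density and smoothness conditions just described, with all constants controlled by $B$. Put

$$\varepsilon=\frac{\log n}{n},\qquad h_n=\varepsilon^{1/(2s+1)},$$

so that Stone's rate is $h_n^s$. Provided $B$ is large enough, we prove that the optimal width of an equivariant band that is honest over $\mathcal P(\delta,B)$ has the order

$$r_n(\delta)=\max\left\{\varepsilon^{\frac{s}{2s+1}},\ \ \min\Big(\varepsilon^{2/5},\big(\varepsilon^{s+1}/\delta\big)^{\frac1{2s+3}}\Big),\ \ \min\Big(\varepsilon^{3/7},\varepsilon^{1/2}\delta^{-1/4}\Big)\right\},\tag{1.2}$$

with the convention $1/0=\infty$. The upper and lower bounds agree up to a constant factor.

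Section 2 defines the band and states the results. The assumptions and all proofs are in the Appendix.

## 2. MAIN RESULTS

Let $\mathcal G$ be the group of increasing bijections of $\mathbb R$. A *band* $\widehat C$ assigns to each sample and each $x\in[0,1]$ an interval $\widehat C(x)$, possibly empty. It *covers* a function $v$ if $v(x)\in\widehat C(x)$ for all $x$. Its *width* $|\widehat C|$ is the supremum of the lengths of these intervals. It is *equivariant* if, for every $g\in\mathcal G$, replacing each $Y_i$ by $g(Y_i)$ replaces $\widehat C(x)$ by $g(\widehat C(x))$. Equivariant estimators are defined in the same way.

We write $\mathbb P_P$ for probability under sampling from $P$, understood as inner probability if the event is not measurable, and $Q_P$ for the conditional quantile function of $P$.

Let $\mathcal T$ be the class of intersections of at most four open or closed half-planes. A configuration of $n$ points with empirical measure $\mu$ is said to *fit* $P$ if

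$$\sup_{T\in\mathcal T}\left|\sqrt{\mu(T)}-\sqrt{P(T)}\right|\le9\sqrt\varepsilon .\tag{2.1}$$

The main tool is a deterministic statement: two laws that explain the same ranks must nearly agree on the position of the quantile curve.

**Lemma 2.1.** *There are $C$ and $n_0$, depending only on $(\alpha,s,B)$, with the following property. Let $n\ge n_0$, $\delta\in[0,\delta_0]$, $P_1,P_2\in\mathcal P(\delta,B)$ and $g\in\mathcal G$. If $(x_i,y_i)_{i\le n}$ fits $P_1$ and $(x_i,g(y_i))_{i\le n}$ fits $P_2$, then*

$$\sup_{x\in[0,1]}\left|g\big(Q_{P_1}(\alpha|x)\big)-Q_{P_2}(\alpha|x)\right|\le Cr_n(\delta).$$

*If $g$ is the identity, the bound improves to $Ch_n^s$.*

No regularity of $g$ is assumed. We can therefore invert the test (2.1) over all transformations, in the manner of the neighbourhood procedures of Donoho [7]. Define $\widehat C_\delta(x)$ as the convex hull of

$$\left\{g\big(Q_{P'}(\alpha|x)\big):\ g\in\mathcal G,\ P'\in\mathcal P(\delta,B),\ \big(X_i,g^{-1}(Y_i)\big)_{i\le n}\text{ fits }P'\right\}.$$

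This band is equivariant because $\mathcal G$ is a group.

**Theorem 2.2.** *There are $C$ and $n_0$, depending only on $(\alpha,s,B)$, such that for all $n\ge n_0$, $\delta\in[0,\delta_0]$ and $P\in\mathcal P(\delta,B)$,*

$$\mathbb P_P\left(\widehat C_\delta\text{ covers }Q_P(\alpha|\cdot)\ \text{ and }\ |\widehat C_\delta|\le Cr_n(\delta)\right)\ge1-\frac1n .$$

The next theorem shows that this order cannot be improved, even at a single well-behaved law.

**Theorem 2.3.** *Let $\delta_n\in[0,\delta_0]$ and $B_0<B$. Let $P_0$ belong to $\mathcal P(\delta_n,B_0)$ for all $n$, and suppose that $Q_{P_0}(\alpha|\cdot)$ is not constant. Then there is $c>0$ for which the following statements hold.*

*(i) Let $0<\lambda<1$. If a sequence of equivariant bands is honest, in the sense that*

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P(\delta_n,B)}\mathbb P_P\big(\widehat C\text{ covers }Q_P(\alpha|\cdot)\big)\ge1-\lambda,$$

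*then*

$$\liminf_{n\to\infty}\mathbb P_{P_0}\big(|\widehat C|\ge c\,r_n(\delta_n)\big)\ge1-\lambda .$$

*(ii) Every sequence of equivariant estimators satisfies*

$$\inf_{P\in\mathcal P(\delta_n,B)}\mathbb P_P\big(\|\widehat Q-Q_P(\alpha|\cdot)\|_\infty<c\,r_n(\delta_n)\big)\to0 .$$

For $B$ large, one may take for $P_0$ the model $Y=X+e$ with $X$ uniform and $e$ an independent standard normal variable.

Without equivariance the optimal width is of order $h_n^s$ for every $\delta$. For the upper bound, allow only $g=\mathrm{id}$ in the definition of $\widehat C_\delta$ and use the last assertion of Lemma 2.1. For the lower bound, Case 1 in the proof of Theorem 2.3 applies for every $\delta$ and does not use equivariance. Thus $r_n(\delta)/h_n^s$ is the order of the loss caused by equivariance.

To read (1.2), write $\delta=\varepsilon^{\vartheta}$. For $s>4$ the exponent of $\varepsilon$ in $r_n(\delta)$ is as follows.

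| Range of $\vartheta$ | Exponent of the width |
|---|---|
| $0<\vartheta\le\frac1{2s+1}$ | $\frac s{2s+1}$ |
| $\frac1{2s+1}\le\vartheta\le\frac2{2s-1}$ | $\frac{s+1-\vartheta}{2s+3}$ |
| $\frac2{2s-1}\le\vartheta\le\frac27$ | $\frac12-\frac\vartheta4$ |
| $\frac27\le\vartheta\le\frac{s-2}7$ | $\frac37$ |
| $\frac{s-2}7\le\vartheta\le\frac{s-1}5$ | $\frac{s+1-\vartheta}{2s+3}$ |
| $\frac{s-1}5\le\vartheta$ | $\frac25$ |

For $2<s\le4$ the four middle rows merge into one, with exponent $(s+1-\vartheta)/(2s+3)$.

The second term of (1.2) arises when the window is so thin that a distortion of the scale can be hidden in the Hölder balls of the neighbouring curves. The third arises when the distortion does change the spacing of these curves, but too few observations lie near them to reveal it. This third term stops growing at $\varepsilon^{3/7}$ because a Lipschitz density carries the change of spacing outside a very thin window.

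**Corollary 2.4.** *Let $s>2$, and suppose that some $P_0$ satisfies the hypotheses of Theorem 2.3. There are equivariant bands that are honest over $\mathcal P(\delta_n,B)$ and have width $O_{\mathbb P}(h_n^s)$ uniformly over this class if and only if*

$$\liminf_{n\to\infty}\delta_n/h_n>0 .$$

The last result concerns an unknown scale and a data-driven window.

**Corollary 2.5.** *Suppose that the law of $(X,g^{-1}(Y))$ belongs to $\mathcal P(\delta,B)$ for some unknown $g\in\mathcal G$, and let $Q$ be the conditional quantile function of $Y$. There are $C$ and $n_0$, depending only on $(\alpha,s,B)$, such that for $n\ge n_0$ the following hold with probability at least $1-1/n$.*

*(i) The band $\widehat C_\delta$ covers $Q(\alpha|\cdot)$. If $g$ is $L$-Lipschitz, then $|\widehat C_\delta|\le CLr_n(\delta)$.*

*(ii) If $g$ is $L$-Lipschitz, then $\|\widehat Q-Q(\alpha|\cdot)\|_\infty\le CLr_n(\delta)$, where $\widehat Q$ is an equivariant estimator that depends only on $(\alpha,s,B)$ and the data.*

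In particular, with a fixed interval of levels around $\alpha$, Stone's rate survives an arbitrary unknown increasing Lipschitz change of scale. The target curve need not then be differentiable.

These results concern the order of the width. The band $\widehat C_\delta$ is conservative, it requires $(s,B,\delta)$, and we give no efficient algorithm for it. We do not treat exact constants, derivatives or several covariates.

## APPENDIX A. ASSUMPTIONS AND PROOFS

Let $p$ be the largest integer strictly smaller than $s$. For a function $v$ on $[0,1]$, let $[v]$ be its Hölder constant of order $s-p$, and put

$$\|v\|_s=\max\{\|v\|_\infty,\dots,\|v^{(p)}\|_\infty,[v^{(p)}]\}.$$

Since $s\ge2$, the derivative $v'$ is Lipschitz with constant $\|v\|_s$.

The constants $c$ and $C$, the constants implicit in $O(\cdot)$ and in the words "bounded" and "Lipschitz", and the meaning of "$n$ large" depend only on $(\alpha,s,B)$. In Section A.2 they may also depend on $B_0$ and $P_0$. We take $n$ large throughout.

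**Assumption A.1.** The variable $X$ has a $B$-Lipschitz density $f(\cdot)\ge1/B$ on $[0,1]$.

**Assumption A.2.** The conditional density $f(y|x)$ is positive and $B$-Lipschitz on $[0,1]\times\mathbb R$, and $f(Q(\alpha|x)|x)\ge1/B$ for all $x$.

**Assumption A.3.** $\|Q(u|\cdot)\|_s\le B$ whenever $|u-\alpha|\le\delta$.

These assumptions are modelled on A.1, A.2 and A.4 of [15]. We make the constants explicit, take the design density Lipschitz, bound the conditional density below only along the target curve, and let $s$ denote the total Hölder order.

We record some consequences. Both densities are bounded, since they are Lipschitz and integrate to one. With $t_0=1/(2B^2)$,

$$\begin{aligned}f(y|x)&\ge1/(2B)&&\text{if }|y-Q(\alpha|x)|\le t_0,\\ |Q(u|x)-Q(\alpha|x)|&\le2B|u-\alpha|&&\text{if }|u-\alpha|\le t_0/(2B).\end{aligned}\tag{A.1}$$

The function $F(y|x)=\alpha+\int_{Q(\alpha|x)}^yf(t|x)\,dt$ is Lipschitz on bounded sets.

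The distribution function $G$ of $Y$ has a positive, bounded, Lipschitz derivative. If $|y-Q(\alpha|x)|\le t_0$, then $f(y|x')\ge1/(4B)$ for $|x'-x|\le t_0/2$. Hence $G'\ge c$ on the interval of points within $t_0$ of the range of $Q(\alpha|\cdot)$.

Write $r=r_n(\delta)$ and $b=\varepsilon/r^2$. Since $h_n^s\le r\le\varepsilon^{2/5}$,

$$\varepsilon^{1/5}\le b\le h_n,\qquad b^s\le r\le b^2 .\tag{A.2}$$

The following equivalences hold, and they remain true with all inequalities reversed:

$$\begin{aligned}r\le(\varepsilon^{s+1}/\delta)^{1/(2s+3)}&\iff\delta r\le b^{s+1},\\ r\le\varepsilon^{3/7}&\iff r\le b^3\iff\varepsilon^{1/7}\le b,\\ r\le\varepsilon^{1/2}\delta^{-1/4}&\iff\delta\le b^2 .\end{aligned}\tag{A.3}$$

Finally,

$$h_n^s=\sqrt{\varepsilon/h_n},\qquad(\varepsilon^{s+1}/\delta)^{1/(2s+3)}=h_n^s\,(h_n/\delta)^{1/(2s+3)} .\tag{A.4}$$

### A.1. Proof of Theorem 2.2

We use the relative deviation inequalities of Vapnik and Chervonenkis, in the form given by Boucheron, Bousquet and Lugosi ([3], Thm. 5.1). Let $\mu$ be the empirical measure of an $n$-sample from $P$. Suppose that a class of sets cuts out at most $S$ subsets from any $2n$ points. Then each of the two suprema over the class of

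$$\frac{P(T)-\mu(T)}{\sqrt{P(T)}}\qquad\text{and}\qquad\frac{\mu(T)-P(T)}{\sqrt{\mu(T)}}$$

exceeds $2\sqrt{\log(4S/\eta)/n}$ with probability at most $\eta$.

Half-planes cut out at most $(2n)^2$ subsets, so $S\le(2n)^8$ for $\mathcal T$. With $\eta=1/(2n)$ and $n\ge2$, the threshold is at most $2\sqrt{20\varepsilon}<9\sqrt\varepsilon$. Since

$$|\sqrt{\mu(T)}-\sqrt{P(T)}|\le\frac{|\mu(T)-P(T)|}{\sqrt{\max(\mu(T),P(T))}},$$

the sample fits $P$ with probability at least $1-1/n$.

On this event the pair $(g,P')=(\mathrm{id},P)$ enters the definition of $\widehat C_\delta$, which gives coverage. For any other pair that enters it, apply Lemma 2.1 with $P_1=P'$, $P_2=P$ and $y_i=g^{-1}(Y_i)$. This shows that $\widehat C_\delta(x)$ lies within $Cr_n(\delta)$ of $Q_P(\alpha|x)$ for every $x$. ∎

### A.2. Proof of Theorem 2.3

We construct many laws that are close to $P_0$ and that belong to the class after a change of scale. The final comparison with their mixture is a standard argument for confidence sets; see Low [13] and Genovese and Wasserman [9].

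Write $\delta=\delta_n$, $Q_0=Q_{P_0}$ and $m=Q_0(\alpha|\cdot)$, and let $f_0(y|x)$ be the conditional density of $P_0$. Put $a=\kappa r$, where $\kappa>0$ is a small constant. The constants $C$ below do not depend on $\kappa$. We have $a^2b=\kappa^2\varepsilon$ and $a\le\kappa b^2$. According to which term attains the maximum in (1.2), (A.3) puts us in one of three cases:

1. $a=\kappa b^s$;
2. $\delta a\le\kappa b^{s+1}$, and hence $\delta\le b$ by (A.2);
3. $a\le\kappa b^3$ and $\delta\le b^2$.

*Construction.* Since $m$ is not constant, its range contains $2M$ points $y_j$ at mutual distances at least $4b$, with $M\ge c/b$. The sets

$$\mathcal X_j=\{x:|m(x)-y_j|<2b\}$$

are disjoint, so at least $M$ of them have Lebesgue measure at most $1/M\le Cb$. Keep $M$ such indices, numbered $1,\dots,M$.

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put

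$$\gamma_j(y)=a\chi\big((y-y_j)/b\big),\qquad\theta=4Bb^2 .$$

Let $\sigma=0$ in Cases 1 and 2, and $\sigma(t)=t\chi(t/\theta)$ in Case 3. Let $g_j=\mathrm{id}$ in Case 1, and $g_j=\mathrm{id}+\gamma_j$ in Cases 2 and 3. With $t=y-m(x)$, define

$$k_j(x,y)=\chi(t/t_0)\,\gamma_j\big(m(x)+\sigma(t)\big).$$

For $(X,Y)\sim P_0$, put $Z=Y+k_j(X,Y)$. Let $\widetilde P_j$ be the law of $(X,Z)$ and $P_j$ the law of $(X,g_j^{-1}(Z))$.

*The law $P_j$ satisfies Assumptions A.1 and A.2.* The design is unchanged. We have $|\sigma'|\le C$ and $|\sigma''|\le C/b^2$. Hence $|k_j|\le a$ and $|\nabla k_j|\le Ca/b$. The Lipschitz constant of $\nabla k_j$ is at most $Ca/b^2$ in Cases 1 and 2, and at most $Ca/b^3$ in Case 3. All these bounds are at most $C\kappa$, and so are $|\gamma_j|$, $|\gamma_j'|$ and $|\gamma_j''|$.

For small $\kappa$, the maps $g_j$ and $y\mapsto y+k_j(x,y)$ are therefore increasing bijections. Let $\Theta_j(x,\cdot)$ be the inverse of $y\mapsto g_j^{-1}(y+k_j(x,y))$. By implicit differentiation, $\Theta_j(x,y)-y$, its gradient and the Lipschitz constant of its gradient are all $O(\kappa)$. The conditional density of $P_j$ is

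$$f_0\big(\Theta_j(x,y)|x\big)\,\partial_y\Theta_j(x,y).$$

It is positive, its Lipschitz constant is at most $B_0+C\kappa$, and it is at least $(1-C\kappa)/B_0$ on the $\alpha$-quantile curve. Assumption A.2 follows for small $\kappa$.

*The law $P_j$ satisfies Assumption A.3.* Fix $|u-\alpha|\le\delta$ and let $w=Q_0(u|\cdot)-m$. Then $\|w\|_s\le2B$ and

$$Q_{P_j}(u|\cdot)=g_j^{-1}\Big(m+w+\chi(w/t_0)\,\gamma_j\big(m+\sigma(w)\big)\Big).$$

In Cases 2 and 3, (A.1) gives $|w|\le2B\delta\le t_0/2$, so $\chi(w/t_0)=1$. In Case 3 we also have $|w|\le\theta/2$, so $\sigma(w)=w$. With $\zeta=(g_j^{-1})'-1$, it follows that

$$Q_{P_j}(u|\cdot)-Q_0(u|\cdot)=\begin{cases}\chi(w/t_0)\,\gamma_j(m)&\text{in Case 1},\\[2pt] w\int_0^1\zeta\big(g_j(m)+tw\big)\,dt&\text{in Case 2},\\[2pt] 0&\text{in Case 3}.\end{cases}\tag{A.5}$$

To bound this difference, use the rescaled Hölder norm

$$\|v\|_{s,b}=\sum_{i=0}^pb^i\|v^{(i)}\|_\infty+b^s[v^{(p)}].$$

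Clearly $\|v\|_s\le b^{-s}\|v\|_{s,b}$. After the substitution $x=bx'$, the product rule and the usual interpolation inequality give

$$\|v_1v_2\|_{s,b}\le C\|v_1\|_{s,b}\|v_2\|_{s,b},\qquad\|v\|_{s,b}\le C\big(\|v\|_\infty+b^s[v^{(p)}]\big).$$

The chain rule gives $\|\Psi\circ v\|_{s,b}\le CA$ whenever

$$|\Psi^{(i)}|\le Ab^{-i}\ \ (0\le i\le p+1),\qquad|v^{(i)}|\le Cb^{1-i}\ \ (1\le i\le p),\qquad[v^{(p)}]\le Cb^{1-s}.$$

Thus $\|\gamma_j(m)\|_{s,b}\le Ca$ and $\|\chi(w/t_0)\|_{s,b}\le C$. In Case 1, the $\|\cdot\|_s$ norm of (A.5) is therefore at most $Cab^{-s}=C\kappa$.

In Case 2, the function $v=m+\gamma_j(m)+tw$ meets the conditions above because $a\le b$. The function $\zeta=-\{\gamma_j'/(1+\gamma_j')\}\circ g_j^{-1}$ meets them with $A=Ca/b$. Also $\|w\|_{s,b}\le C(\delta+b^s)$. So the $\|\cdot\|_s$ norm of (A.5) is at most

$$Cb^{-s}(\delta+b^s)\,a/b\le C\kappa .$$

Hence $P_j\in\mathcal P(\delta,B)$ in all three cases, for small $\kappa$.

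*The laws $\widetilde P_j$ are close to $P_0$.* Let $L_j=d\widetilde P_j/dP_0$. Since $|\sigma|\le\theta\le b$, the function $k_j$ vanishes outside $\{x\in\mathcal X_j,\ |t|<t_0\}$. The map $(x,y)\mapsto(x,y+k_j)$ preserves this set, and $f_0\ge1/(2B)$ on it. At $z=y+k_j(x,y)$,

$$L_j(x,z)=\frac{f_0(y|x)}{f_0(z|x)\{1+\partial_yk_j(x,y)\}}.$$

Therefore

$$|L_j(x,z)-1|\le C\big(|k_j|+|\partial_yk_j|\big)\le C\,\mathbb I(x\in\mathcal X_j)\Big\{a\,\mathbb I(|t|\le t_0)+\frac ab\,\mathbb I(|t|\le\theta)\Big\}.$$

Writing $\mathbb E_0$ for expectation under $P_0$, we get

$$\mathbb E_0(L_j-1)^2\le Cb\,(a^2+\theta a^2/b^2)\le C\kappa^2\varepsilon .$$

The functions $L_j-1$ have disjoint supports. So the likelihood ratios $\Lambda_j=\prod_{i\le n}L_j(X_i,Y_i)$ satisfy $\mathbb E_0\Lambda_j\Lambda_{j'}=1$ for $j\ne j'$, and $\mathbb E_0\Lambda_j^2\le n^{C\kappa^2}$. Since $M\ge c/h_n$, we can fix $\kappa$ so small that $\eta_n=(n^{C\kappa^2}/M)^{1/2}\to0$.

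For any event $V$ and any disjoint events $V_1,\dots,V_M$, the Cauchy–Schwarz inequality now gives

$$\Big|\frac1M\sum_j\mathbb P_{\widetilde P_j}(V)-\mathbb P_{P_0}(V)\Big|\le\eta_n,\qquad\frac1M\sum_j\mathbb P_{\widetilde P_j}(V_j)\le\frac1M\sum_j\sqrt{n^{C\kappa^2}\mathbb P_{P_0}(V_j)}\le\eta_n .\tag{A.6}$$

*Conclusion.* The $\alpha$-quantile curve of $\widetilde P_j$ is

$$m_j=m+\gamma_j(m)=g_j\big(Q_{P_j}(\alpha|\cdot)\big).$$

For $j\ne j'$, the curves $m_j$ and $m_{j'}$ differ by $a$ at any point where $m=y_j$.

For (i), equivariance and honesty at $P_j$ give measurable events $E_j$ on which $\widehat C$ covers $m_j$, with $\mathbb P_{\widetilde P_j}(E_j)\ge1-\lambda-o(1)$ uniformly in $j$. Let $V$ be the event that at least two of the $E_j$ occur. On $V$ we have $|\widehat C|\ge a$. The events $E_j\setminus V$ are disjoint, so (A.6) gives

$$\mathbb P_{P_0}(V)\ge1-\lambda-2\eta_n-o(1).$$

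For (ii), the events $\{\|\widehat Q-m_j\|_\infty<a/2\}$ are disjoint. By (A.6), for some $j$ the $j$-th one has $\widetilde P_j$-probability at most $\eta_n$. Since $g_j$ is $2$-Lipschitz, equivariance gives

$$\mathbb P_{P_j}\big(\|\widehat Q-Q_{P_j}(\alpha|\cdot)\|_\infty<a/4\big)\le\eta_n .$$

Both parts follow with $c=\kappa/4$. ∎

#### A.2.1. Proofs of Corollaries 2.4 and 2.5

If $\delta_n\ge ch_n$, then (A.4) gives $r_n(\delta_n)=O(h_n^s)$, and Theorem 2.2 applies. Suppose instead that $\delta_n/h_n\to0$ along a subsequence. Since $s>2$, we have $\varepsilon^{2/5}/h_n^s\to\infty$. So (A.4) gives $r_n(\delta_n)/h_n^s\to\infty$ along the subsequence, and Theorem 2.3 excludes width $O_{\mathbb P}(h_n^s)$ at $P_0$. This proves Corollary 2.4.

Corollary 2.5(i) follows from Theorem 2.2 applied to $(X_i,g^{-1}(Y_i))$, together with equivariance.

For (ii), let $\widehat\delta$ be the largest point of the grid $\{0\}\cup\{2^{-i}\delta_0:0\le i\le n\}$ at which the band is nonempty, and put $\widehat Q(x)=\sup\widehat C_{\widehat\delta}(x)$. If there is no such point, or if this supremum is infinite, put $\widehat Q(x)=Y_1$. This estimator is equivariant.

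Let $\delta'$ be the largest grid point not exceeding $\delta$. Either $\delta'\ge\delta/2$, or $\delta<2^{-n}\delta_0$ and both rates equal $\varepsilon^{2/5}$. In both cases $r_n(\delta')\le2r_n(\delta)$. On the event that $(X_i,g^{-1}(Y_i))_{i\le n}$ fits its law, the conclusions of (i) also hold for $\delta'$. Then $\widehat\delta\ge\delta'$ and $\emptyset\ne\widehat C_{\widehat\delta}(x)\subset\widehat C_{\delta'}(x)$, which gives the bound. ∎

### A.3. Proof of Lemma 2.1

If $\delta>h_n$, then $\mathcal P(\delta,B)\subset\mathcal P(h_n,B)$ and $r_n(\delta)=r_n(h_n)=h_n^s$. We may therefore assume $\delta\le h_n$. By (A.4), each term of (1.2) is then at most $\sqrt{\varepsilon/\delta}$, so that

$$\delta\le b .\tag{A.7}$$

A subscript $k\in\{1,2\}$ refers to $P_k$. Let $\mu_k$ be the empirical measure of the configuration that fits $P_k$, and put $\nu_k=\mu_k-P_k$. By (2.1),

$$|\nu_k(T)|\le18\sqrt{\varepsilon P_k(T)}+81\varepsilon,\qquad T\in\mathcal T .\tag{A.8}$$

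We first replace $g$ by the more regular map $\phi=G_2^{-1}\circ G_1$. Put $\beta=g-\phi$.

**Lemma A.4.** *There is a constant $t_1\in(0,t_0]$ such that $g(y)$ and $\phi(y)$ lie within $t_0$ of $Q_2(\alpha|x)$ whenever $|y-Q_1(\alpha|x)|\le t_1$. Let $\mathcal Y$ be the interval of points within $t_1$ of the range of $Q_1(\alpha|\cdot)$. On $\mathcal Y$, the derivative $\phi'$ is bounded and Lipschitz, and*

$$|\beta(y)|\le C\sqrt\varepsilon,\qquad|\beta(y)-\beta(y')|\le C\big(\sqrt{\varepsilon|y-y'|}+\varepsilon\big).$$

Let $\mathcal U=[\alpha-\delta,\alpha+\delta]$. On $\mathcal R=\mathcal U\times[0,1]$ define

$$\Delta(u,x)=\phi\big(Q_1(u|x)\big)-Q_2(u|x),\qquad\|\Delta\|=\sup_{\mathcal R}|\Delta| .$$

Since $\sqrt\varepsilon\le h_n^s$, it suffices to bound $\Delta(\alpha,\cdot)$.

By (A.1), the sparsity function $q_k=\partial_uQ_k=1/f_k(Q_k|x)$ lies between two positive constants on $\mathcal R$. Hence $Q_k$, $q_k$ and $\Delta$ are bounded and Lipschitz on $\mathcal R$. Integrating $q_1$ in $u$ shows that, for $u_0,u_1\in\mathcal U$,

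$$w=Q_1(u_1|\cdot)-Q_1(u_0|\cdot)\quad\text{satisfies}\quad|w|+|w'|\le C|u_1-u_0| .\tag{A.9}$$

Together with Assumption A.3, this shows that $\partial_xQ_1$ is also bounded and Lipschitz on $\mathcal R$.

Call a pair $(\ell,\tau)$ *admissible* if

$$0<\tau\le\ell\le h_n,\qquad\ell\max(\tau,\ell^2)\ge\varepsilon,\qquad\ell\le\max(\sqrt\tau,\varepsilon^{1/7}),$$

and put $\omega(\ell,\tau)=\sqrt{\varepsilon\ell/\max(\tau,\ell^2)}$. The next lemma gives what the two fits imply about integrals of $\Delta$.

**Lemma A.5.** *Let $\rho$ be one of $1$, $q_1$, $\partial_xQ_1$. Let $\sqrt\varepsilon\le\ell\le h_n$, let $I\subset[0,1]$ be an interval of length at most $\ell$, and let $u_0,u_1\in\mathcal U$. Then*

$$\Big|\int_I(\rho\Delta)(u_0,x)\,dx\Big|\le C\sqrt{\varepsilon\ell}.\tag{A.10}$$

*If $(\ell,\tau)$ is admissible and $|u_1-u_0|\le\tau$, then*

$$\Big|\int_I\big\{(\rho\Delta)(u_1,x)-(\rho\Delta)(u_0,x)\big\}\,dx\Big|\le C\tau\big\{\omega(\ell,\tau)+\ell\|\Delta\|\big\}.\tag{A.11}$$

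The function $\Delta(u,\cdot)$ is only known to have a Lipschitz derivative. Its averages over levels are better behaved, because an exact identity eliminates $\phi$. For $J=[u_0,u_1]\subset\mathcal U$ with $u_0<u_1$, put

$$A_J(x)=\frac1{|J|}\int_J(q_1\Delta)(u,x)\,du .$$

**Lemma A.6.** *Let $I=[x_0,x_0+\ell]\subset[0,1]$ and $|J|\le\ell$. There is a polynomial $\pi$ of degree at most $2p$ such that, for $x\in I$,*

$$|J|A_J(x)=\pi(x)+\int_{x_0}^x\big\{(\Delta\,\partial_xQ_1)(u_1,z)-(\Delta\,\partial_xQ_1)(u_0,z)\big\}\,dz+O(\ell^{s+1}).$$

We complete the proof of Lemma 2.1 before proving these three lemmas. Suppose that a function $A$ is within $\eta$ of a polynomial of degree at most $2p$ on an interval $I$ of length $\ell$. Equivalence of norms on the space of such polynomials gives

$$\sup_I|A|\le C\Big(\eta+\frac1\ell\sup_{I'\subset I}\Big|\int_{I'}A\Big|\Big),\tag{A.12}$$

where $I'$ ranges over subintervals.

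*Two simple cases.* On an interval of length $\ell=\varepsilon^{1/5}$, the function $\Delta(\alpha,\cdot)$ is within $C\ell^2$ of an affine function. So (A.10) and (A.12) give $|\Delta(\alpha,\cdot)|\le C\varepsilon^{2/5}$. This settles the case $r=\varepsilon^{2/5}$.

If $g=\mathrm{id}$, then $\Delta(\alpha,\cdot)=Q_1(\alpha|\cdot)-Q_2(\alpha|\cdot)+O(\sqrt\varepsilon)$. The same argument with $\ell=h_n$ and a Taylor polynomial of degree $p$ gives the bound $Ch_n^s$.

*The average over the window.* Assume now that $r<\varepsilon^{2/5}$. By (1.2) and (A.3),

$$\delta>0,\qquad b^{s+1}\le\delta r,\qquad b\le\max(\sqrt\delta,\varepsilon^{1/7}).$$

With (A.2) and (A.7), this shows that $(b,\delta)$ is admissible. Moreover $\omega(b,\delta)\le\sqrt{\varepsilon/b}=r$.

Let $|J|=\delta$. By Lemma A.6 and (A.11), on each interval of length $b$ the function $A_J$ is within $C(r+b\|\Delta\|)$ of a polynomial of degree at most $2p$. By (A.10), its integrals over subintervals are $O(\sqrt{\varepsilon b})=O(br)$. Hence (A.12) gives

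$$\sup_{[0,1]}|A_J|\le C\big(r+b\|\Delta\|\big).\tag{A.13}$$

*From averages to values.* We use a dyadic argument in the style of Campanato [4]. Fix $u\in\mathcal U$. Choose nested intervals $J_i\subset\mathcal U$ that contain $u$ and have lengths $\tau_i=2^{-i}\delta$. Let $K$ be the first index with $\tau_K<\sqrt\varepsilon$, so that $K\le C\log n$.

For $i<K$, the pair $(\tau_i,\tau_i)$ is admissible and $\omega(\tau_i,\tau_i)=\sqrt\varepsilon$. Put

$$e_i=\sqrt\varepsilon+\tau_i\|\Delta\|+\tau_i^s .$$

By Lemma A.6 and (A.11), on each interval $I$ of length $\tau_i$, both $A_{J_i}$ and $A_{J_{i+1}}$ are within $Ce_i$ of polynomials of degree at most $2p$. Averaging (A.11), with $\rho=q_1$, over $u_1\in J_i$ and $u_0\in J_{i+1}$ gives

$$\Big|\int_{I'}(A_{J_i}-A_{J_{i+1}})\Big|\le C\tau_ie_i\qquad\text{for all }I'\subset I .$$

By (A.12), $|A_{J_i}-A_{J_{i+1}}|\le Ce_i$ on $[0,1]$. Finally, $|A_{J_K}(x)-(q_1\Delta)(u,x)|\le C\sqrt\varepsilon$ because $q_1\Delta$ is Lipschitz.

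Sum these bounds, apply (A.13) to $J_0$, and take the supremum over $(u,x)$. Since $q_1\ge c$,

$$\|\Delta\|\le C\big\{r+\sqrt\varepsilon\log n+\delta^s+(b+\delta)\|\Delta\|\big\}.$$

Here $\sqrt\varepsilon\log n+\delta^s\le Ch_n^s\le Cr$, and $b+\delta\le2h_n\to0$. As $\|\Delta\|$ is finite, we conclude that $\|\Delta\|\le Cr$. ∎

### A.4. Proof of Lemma A.4

For intervals $I$ and $S$, we have $\mu_1(I\times S)=\mu_2(I\times g(S))$. By (2.1),

$$\Big|\sqrt{P_1(I\times S)}-\sqrt{P_2(I\times g(S))}\Big|\le18\sqrt\varepsilon .\tag{A.14}$$

Hence $\xi=G_2\circ g-G_1=G_2\circ g-G_2\circ\phi$ satisfies

$$|\xi(y)|\le C\sqrt\varepsilon,\qquad|\xi(y)-\xi(y')|\le C\big(\sqrt{\varepsilon|y-y'|}+\varepsilon\big).\tag{A.15}$$

For $z=g(y)$, (A.14) gives

$$\big|P_2(I\times(-\infty,z])-P_1(I\times(-\infty,y])\big|\le C\sqrt\varepsilon .$$

By (A.15) the same bound holds for $z=\phi(y)$. Also $|P_2(I\times\mathbb R)-P_1(I\times\mathbb R)|\le C\sqrt\varepsilon$.

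Let $|y-Q_1(\alpha|x)|\le t_1$, and take an interval $I\subset[0,1]$ of length $t_1$ containing $x$. Then $|F_1(y|\cdot)-\alpha|\le Ct_1$ on $I$, and $P_k(I\times\mathbb R)\ge t_1/B$. For either value of $z$, therefore,

$$\big|P_2(Y\le z\mid X\in I)-\alpha\big|\le C\big(t_1+\sqrt\varepsilon/t_1\big),$$

with $C$ independent of $t_1$. By continuity, this conditional probability equals $F_2(z|x')$ for some $x'\in I$. Choose $t_1$ small and then $n$ large. By (A.1) and the Lipschitz property of $Q_2(\alpha|\cdot)$, we get $|z-Q_2(\alpha|x)|\le t_0$. This is the first assertion.

It follows that $g(\mathcal Y)$ and $\phi(\mathcal Y)$ lie in an interval on which $G_2'\ge c$. So $\phi'=G_1'/(G_2'\circ\phi)$ is bounded on $\mathcal Y$, and hence also Lipschitz there. Moreover $|\beta|\le C|\xi|\le C\sqrt\varepsilon$. Taylor's formula then gives

$$\beta=\frac{\xi}{G_2'\circ\phi}+O(\varepsilon).$$

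The bound on the increments follows from (A.15), because $1/(G_2'\circ\phi)$ is bounded and Lipschitz and $\mathcal Y$ is bounded. ∎

### A.5. Proof of Lemma A.5

For a function $v$ on $I$, put $H(v)=\{(x,y):x\in I,\ y\le v(x)\}$. Let $\overline v$ be the affine function that agrees with $v$ at the endpoints of $I$. Write $e=\sqrt{\varepsilon\ell^3}+\varepsilon$. We repeatedly use the following consequence of integration by parts:

$$\Big|\int_I\psi A\Big|\le\Big(\sup_I|\psi|+\ell\,\mathrm{Lip}(\psi)\Big)\sup_{I'\subset I}\Big|\int_{I'}A\Big| .\tag{A.16}$$

*Step 1: replacing a curve by its chord.* We claim that if $v'$ is Lipschitz and $\widetilde v$ is a continuous function with $|\widetilde v-v|\le\eta$ on $I$, then

$$\big|\nu_k(H(\widetilde v))-\nu_k(H(\overline v))\big|\le C(e+\ell\eta),\qquad k=1,2 .\tag{A.17}$$

First let $\eta=0$. We use the exhaustion by triangles familiar from the discrepancy theory of convex sets; compare Beck [1]. Let $v_{[i]}$ be the piecewise affine interpolant of $v$ on $2^i$ equal subintervals of $I$, so that $v_{[0]}=\overline v$ and $|v-v_{[i]}|\le C\ell^24^{-i}$.

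The indicators of $H(v_{[i+1]})$ and $H(v_{[i]})$ differ by a signed sum of $2^{i+1}$ indicators of triangles in $\mathcal T$, each of area $O(\ell^38^{-i})$. By (A.8),

$$\big|\nu_k(H(v_{[i+1]}))-\nu_k(H(v_{[i]}))\big|\le C\big(2^{-i/2}\sqrt{\varepsilon\ell^3}+2^i\varepsilon\big).$$

Stop at the first $N\ge0$ with $\ell^38^{-N}\le\varepsilon$. The symmetric difference of $H(v)$ and $H(v_{[N]})$ is covered by $2^N$ parallelograms of area $O(\varepsilon)$. Each has $P_k$-mass $O(\varepsilon)$, and hence $\mu_k$-mass $O(\varepsilon)$ by (A.8). The total error is thus $O(\sqrt{\varepsilon\ell^3}+2^N\varepsilon)$. If $N\ge1$, then $\ell^3>\varepsilon$ and

$$2^N\varepsilon\le2\ell\varepsilon^{2/3}\le2\sqrt{\varepsilon\ell^3}.$$

This proves (A.17) for $\eta=0$.

In general $H(v-\eta)\subset H(\widetilde v)\subset H(v+\eta)$, so

$$\nu_k(H(v-\eta))-C\ell\eta\le\nu_k(H(\widetilde v))\le\nu_k(H(v+\eta))+C\ell\eta .$$

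Apply the case just proved to $v\pm\eta$. By (A.8), $\nu_k(H(\overline v\pm\eta))$ differs from $\nu_k(H(\overline v))$ by $O(\sqrt{\varepsilon\ell\eta}+\varepsilon)=O(\varepsilon+\ell\eta)$. This gives (A.17).

*Step 2: comparing the two laws.* Let $0\le\tau\le\ell$. Let $v_0\le v_1\le v_0+C\tau$ be functions with bounded Lipschitz derivatives, lying within $t_1$ of $Q_1(\alpha|\cdot)$. Fix $x_*\in I$, and put $y_*=v_0(x_*)$ and $\beta_*=\beta(y_*)$.

For $v\in\{v_0,v_1\}$ we have $|v-y_*|\le C\ell$ on $I$. By Lemma A.4, $\phi\circ v$ has a Lipschitz derivative and

$$|g\circ v-\phi\circ v-\beta_*|\le C\sqrt{\varepsilon\ell}\quad\text{on }I .$$

The joint density of $P_2$ is bounded and Lipschitz, and $|\beta_*|\le C\sqrt\varepsilon$. Hence

$$P_2(H(g\circ v))=P_2(H(\phi\circ v))+\Gamma+O(e),\qquad\Gamma=|I|\,\beta_*f_2(x_*)f_2(\phi(y_*)|x_*).$$

The number $\Gamma=O(\ell\sqrt\varepsilon)$ is the same for $v_0$ and $v_1$.

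Put $R(v)=P_2(H(\phi\circ v))-P_1(H(v))$. Since $\mu_1(H(v))=\mu_2(H(g\circ v))$, two applications of (A.17) give

$$R(v)=\nu_1\big(H(\overline v)\big)-\nu_2\big(H(\overline{\phi\circ v}+\beta_*)\big)-\Gamma+O(e).$$

The two sets on the right belong to $\mathcal T$ and have probability $O(\ell)$. When $v_0$ is replaced by $v_1$, each grows by a member of $\mathcal T$ of area $O(\ell\tau)$. So (A.8) gives

$$|R(v_0)|\le C\sqrt{\varepsilon\ell},\qquad|R(v_1)-R(v_0)|\le C\big(\sqrt{\varepsilon\ell\tau}+e\big).$$

Now let $D(x,y)=F_2(\phi(y)|x)-F_1(y|x)$. Then

$$\int_If_2(x)D(x,v(x))\,dx=R(v)+\int_I\{f_1(x)-f_2(x)\}F_1(v(x)|x)\,dx .$$

By (A.14), the integrals of $f_1-f_2$ over subintervals of $I$ are $O(\sqrt{\varepsilon\ell})$. By (A.16), the last integral is therefore $O(\sqrt{\varepsilon\ell})$, and its values at $v_1$ and $v_0$ differ by $O((\tau+\ell)\sqrt{\varepsilon\ell})=O(e)$.

These bounds hold for every interval of length at most $\ell$. We may thus apply (A.16) with $\psi=1/f_2$ to obtain

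$$\Big|\int_ID(x,v_0(x))\,dx\Big|\le C\sqrt{\varepsilon\ell},\tag{A.18}$$

$$\Big|\int_I\{D(x,v_1(x))-D(x,v_0(x))\}\,dx\Big|\le C\big(\sqrt{\varepsilon\ell\tau}+e\big).\tag{A.19}$$

*Step 3: thin windows.* Let $(\ell,\tau)$ be admissible, and take $v_i=Q_1(u_i|\cdot)$ with $0\le u_1-u_0\le\tau$. We show that

$$\Big|\int_I\{D(x,v_1(x))-D(x,v_0(x))\}\,dx\Big|\le C\tau\,\omega(\ell,\tau).\tag{A.20}$$

If $\tau\ge\ell^2$, then $e\le2\sqrt{\varepsilon\ell\tau}$, and (A.20) follows from (A.19).

If $\tau<\ell^2$, admissibility gives $\ell^7\le\varepsilon\le\ell^3$, and $\omega(\ell,\tau)=\sqrt{\varepsilon/\ell}\ge\ell^3$. The derivative

$$\partial_yD(x,y)=f_2(\phi(y)|x)\phi'(y)-f_1(y|x)$$

is Lipschitz in $y\in\mathcal Y$. Apply (A.19) to the curves $v_0$ and $v_0+\ell^2$, with $\ell^2$ in place of $\tau$. Expanding to first order and dividing by $\ell^2$ gives

$$\Big|\int_I\partial_yD(x,v_0(x))\,dx\Big|\le C\big(\sqrt{\varepsilon/\ell}+\ell^3\big)\le C\omega(\ell,\tau)$$

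for every interval of length at most $\ell$. With $w=v_1-v_0$,

$$D(x,v_1)-D(x,v_0)=w\,\partial_yD(x,v_0)+O(\tau^2).$$

By (A.9) and (A.16), the integral of this over $I$ is $O(\tau\omega+\ell\tau^2)$. Since $\ell\tau\le\ell^3\le\omega$, (A.20) follows.

*Step 4: returning to $\Delta$.* Put $d(u,x)=D(x,Q_1(u|x))$. Then

$$d=F_2(Q_2+\Delta|x)-F_2(Q_2|x)=\overline f\,\Delta,\qquad\overline f=\int_0^1f_2(Q_2+t\Delta|x)\,dt .$$

The function $\overline f$ is bounded and Lipschitz on $\mathcal R$. By Lemma A.4 and (A.1), it is at least $1/(2B)$. Thus $\rho\Delta=\psi d$, where $\psi=\rho/\overline f$ is bounded and Lipschitz. Now (A.10) follows from (A.18) and (A.16).

For (A.11), write the integrand as

$$\psi(u_1,x)\{d(u_1,x)-d(u_0,x)\}+\{\psi(u_1,x)-\psi(u_0,x)\}\,d(u_0,x).$$

The first term has integral $O(\tau\omega)$ by (A.20) and (A.16). The second is bounded pointwise by $C\tau\|\Delta\|$. ∎

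### A.6. Proof of Lemma A.6

In transformation models, the unknown transformation is recovered by comparing partial derivatives in the response and in the covariate [5, 12]. The identity below is an integrated counterpart of that idea, which needs no independent error.

Integrate counterclockwise along the boundary of the rectangle $[x_0,x]\times J$, whose perimeter is at most $4\ell$. If $\Phi$ is a primitive of $\phi$, then

$$\oint\phi(Q_1)\,dQ_1=\oint d\{\Phi(Q_1)\}=0 .$$

Hence $\oint\Delta\,dQ_1=-\oint Q_2\,dQ_1$. Writing out the four sides of the first integral gives

$$|J|A_J(x)=|J|A_J(x_0)+\int_{x_0}^x\big\{(\Delta\,\partial_xQ_1)(u_1,z)-(\Delta\,\partial_xQ_1)(u_0,z)\big\}\,dz-\oint Q_2\,dQ_1 .$$

It remains to approximate the last term by a polynomial in $x$.

Let $\lambda_0,\dots,\lambda_p$ be the Lagrange polynomials for the nodes $z_i=x_0+i\ell/p$, and put

$$\Pi_k(u,x)=\sum_{i=0}^pQ_k(u|z_i)\lambda_i(x).$$

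On $I$ we have $|\lambda_i|\le C$ and $|\lambda_i'|\le C/\ell$. Interpolation reproduces polynomials of degree $p$, so Taylor's formula and Assumption A.3 give $|Q_k-\Pi_k|\le C\ell^s$ on $J\times I$.

Since $q_k$ is bounded, $|\partial_u\Pi_k|\le C$. Since $\sum_i\lambda_i'=0$ and $|Q_k(u|z_i)-Q_k(u|z_0)|\le B\ell$, we also have $|\partial_x\Pi_k|\le C$. Integration by parts along the closed contour now gives

$$\oint Q_2\,dQ_1-\oint\Pi_2\,d\Pi_1=\oint(Q_2-\Pi_2)\,dQ_1-\oint(Q_1-\Pi_1)\,d\Pi_2=O(\ell^{s+1}).$$

Each of the four sides of $\oint\Pi_2\,d\Pi_1$ contributes a polynomial in $x$ of degree at most $2p$. This proves the lemma. ∎
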